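\documentclass[12pt]{amsart}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{geometry}
\usepackage[colorlinks=true, urlcolor=blue, linkcolor=red]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{example}[theorem]{Example}
\newcommand{\X}{\mathcal{X}}

\title[Counting the Priors of Fallible Agents]{One, Two, Three, Infinity:\\ Counting the Priors of Fallible Agents}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
Suppose that in a finite collection of Bayesian agents, any two could have reached their beliefs by conditioning a common prior. How many priors does it take to account for all of them? We determine the worst case exactly in terms of the agents' reliability. Assume that, under some reference measure, every event of which an agent is certain has probability at least $p$. Then the answer is one for $p>2/3$, two for $1/2<p\le 2/3$, three for $p=1/2$, and unbounded for $p<1/2$. For $p>1/2$ we also prove that the agents' overlap simplicial complex has a free fundamental group of rank at most $(1-p)/(2p-1)$. This bound is sharp, and freeness can fail at $p=1/2$.
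\end{abstract}

\maketitle

\tableofcontents

\section{Introduction and motivation}

How many schools of thought can be hidden in a community where no two people disagree? Biesel, McSwiggen, Theodosopoulos and Titelbaum \cite{BMTT} recently explained why the answer need not be one. In their model, each agent $i$ in a finite set $I$ has evidence $A_i$, a subset of a space $A$ of outcomes, and a credence function $P_i$ on $A_i$. An \emph{ur-prior} for a group of agents is a probability measure that gives each member's credences when conditioned on her evidence. The agents are \emph{pairwise compatible} if every two of them have an ur-prior. The whole collection may still lack one, and the obstruction is a class in the first cohomology of the \emph{overlap simplicial complex}, which records the groups whose evidence is jointly possible.

When that class is nonzero, we can ask for the \emph{prior number} of the collection: the least number of groups into which it can be divided so that each group has an ur-prior. This paper relates the prior number to the quality of the agents' evidence.

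To see why there should be a relation, suppose that $A$ is finite. If nobody has ruled out the true outcome, then a theorem of Biesel \cite{Biesel} gives pairwise compatible agents a single ur-prior. So whenever the obstruction of \cite{BMTT} is present, somebody is certain of something false. We measure how often this may happen. Call the agents \emph{$p$-reliable} if there is a probability measure on $A$, which one can think of as the objective chances, that gives probability at least $p$ to every event of which some agent is certain. For instance, the agents are $p$-reliable if each gives positive credence to at least a fraction $p$ of a finite set of outcomes. We make no assumption about how their errors are correlated.

Our main result, proved as Theorem \ref{thm:main}, is that the worst case takes only four values as $p$ varies.

\begin{theorem}\label{thm:intro}
For $0<p\le1$, let $N(p)$ be the supremum of the prior number over all finite collections of pairwise compatible, $p$-reliable agents. Then
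\[
N(p)=\begin{cases}
1 & \text{if } p>2/3,\\
2 & \text{if } 1/2<p\le 2/3,\\
3 & \text{if } p=1/2,\\
\infty & \text{if } p<1/2.
\end{cases}
\]
\end{theorem}

The first line follows quickly from \cite{BMTT}. The heart of the theorem is the second: pairwise compatible agents who are each right more often than wrong form at most two schools of thought, however many agents and outcomes there are.

The proof has two further consequences. The first is topological. For $p>1/2$, the fundamental group of the overlap complex is free, and the largest possible value of its rank is
\[
\left\lfloor \frac{1-p}{2p-1}\right\rfloor
\]
(Theorem \ref{thm:free}). Thus the space of obstructions can have arbitrarily large dimension as $p$ decreases to $1/2$, and two priors nevertheless continue to suffice. We also obtain a statement with no agents in it: a finite simplicial complex in which every facet contains more than half of the vertices has a free fundamental group.

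The second is a criterion that needs no reference measure. Suppose that every two agents overlap and are compatible, and that under every weighting of the agents some strict majority has an ur-prior. Then two priors suffice, and we characterize the collections with this majority property (Corollary \ref{cor:majority}).

After a review of earlier work, Section \ref{sec:examples} gives the definitions and the three examples that supply our lower bounds. Section \ref{sec:cocycles} translates the problem into the language of simplicial complexes. The upper bounds are proved in Section \ref{sec:main}, and Section \ref{sec:future} lists some open questions.

\subsection{Background and related literature}

In epistemology, an ur-prior represents a standard for interpreting evidence, and there is an active debate over whether rationality permits more than one such standard; see for example \cite{Schoenfield}. The prior number counts the standards that an observer is forced to attribute to a community. Pairwise compatibility goes back to Titelbaum's generalized conditionalization \cite{Titelbaum}. The mathematical work that we know of concerns the existence of a single prior. Morton \cite{Morton} gives algebraic conditions for it on finite spaces. Biesel's theorem \cite{Biesel} is the case $p=1$ of Theorem \ref{thm:intro}. From \cite{BMTT} we take the overlap complex and its cocycle. More recently, Emerson \cite{Emerson} has counted the independent non-local compatibility constraints on a pair of conditional distributions by a first Betti number. We are not aware of earlier work on the prior number.

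Its combinatorial relatives are well established. A graph with group elements on its edges is a \emph{gain graph} \cite{Zas89}, and the groups of agents with an ur-prior are the \emph{balanced} sets of such a graph. Zaslavsky \cite{Zas87} studied decompositions of signed graphs into balanced parts. Avvakumov, Balitskiy, Hubard and Karasev \cite{ABHK} use the corresponding partitions of the vertices of a complex to prove systolic inequalities. In this language we bound a covering number by means of a fractional covering number. For general signed graphs that is impossible even when the fractional number is close to $1$, as the signed Kneser graphs of Kuffner et al.\ \cite{KNWYZZ} show. What helps us is that for $p>1/2$ every two agents are joined by exactly one edge.

The closest precedent for our upper bound is the classification by Frankl and F\"uredi \cite{FF} of the $3$-graphs in which any four vertices span zero or two edges. If $p>3/5$, or if $p>1/2$ and the gains are signs, the unbalanced triples form such a $3$-graph, and a partition into two balanced sets can be read off from their result. For real gains and $p\le3/5$, four vertices can span three unbalanced triples, as in Example \ref{ex:two}, so a different argument is needed. Ours ends with an idea from the theory of threshold graphs: when there are no alternating cycles, vertices can be peeled off one at a time \cite{CH,HIP}.

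Finally, Theorem \ref{thm:intro} resembles the chromatic threshold theorem for dense triangle-free graphs \cite{Thomassen}. As in Hajnal's construction for that problem \cite{ES}, our unbounded examples are built on Kneser graphs.

\section{Definitions and examples}\label{sec:examples}

Throughout, $I$ is a nonempty finite set, $A$ is a measurable space, and $P_i$ is a probability measure on a measurable set $A_i\subseteq A$ for each $i\in I$. We extend $P_i$ by zero to $A$. We write $A_J=\bigcap_{j\in J}A_j$ and $A_{ij}=A_i\cap A_j$, and $P|_E$ denotes $P$ conditioned on $E$. When $A$ is finite, all of its subsets are measurable.

\begin{definition}[Prior number]
A group $J\subseteq I$ \emph{has an ur-prior} if there is a probability measure $P$ on $A$ with $P(A_j)>0$ and $P|_{A_j}=P_j$ for all $j\in J$. The agents are \emph{pairwise compatible} if every group of two has an ur-prior. Their \emph{prior number} is the least number of parts in a partition of $I$ into groups that have ur-priors.
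\end{definition}

\begin{remark}\label{rem:pairwise}
Agents $i$ and $j$ have an ur-prior exactly when the unnormalized restrictions of $P_i$ and $P_j$ to $A_{ij}$ are positive multiples of each other, possibly both zero. The formal definition in \cite[Definition 2.2]{BMTT} also admits pairs for which exactly one of $P_i(A_{ij})$ and $P_j(A_{ij})$ vanishes. Such a pair has no ur-prior, so we exclude it, in keeping with the introduction of \cite{BMTT}.
\end{remark}

\begin{definition}[Overlap complex \cite{BMTT}]
The \emph{overlap complex} $\X$ has vertex set $I$. Its faces are the sets $J\subseteq I$ with $P_j(A_J)>0$ for all $j\in J$, and the agents in a face are said to \emph{overlap}. We count the empty set as a face of every complex.
\end{definition}

\begin{definition}[Reliability]
The agents are \emph{$p$-reliable} if there is a probability measure $\mu$ on $A$ such that $\mu(E)\ge p$ whenever $P_i(E)=1$ for some $i\in I$.
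\end{definition}

\begin{example}[Two priors]\label{ex:two}
Let $r\ge1$, and take $2r+1$ outcomes $a_0,\dots,a_r$, $b_1,\dots,b_r$. One agent, called $*$, has uniform credences on $\{a_0,\dots,a_r\}$. For $0\le j\le r$, agent $j$ has evidence $\{a_j,b_1,\dots,b_r\}$ and credences proportional to $(2^j,1,\dots,1)$.

Two numbered agents are both uniform on their common outcomes, and $*$ shares just one outcome with each of them. So the agents are pairwise compatible. The uniform measure shows that they are $\frac{r+1}{2r+1}$-reliable. They have no ur-prior, since agents $0$ and $1$ force $P(a_1)=2P(a_0)>0$, while $*$ forces $P(a_1)=P(a_0)$. For $r=1$ the reliability is $2/3$.

The overlap complex is a simplex on $\{0,\dots,r\}$ together with an edge from $*$ to each of its vertices. Its fundamental group is free of rank $r$.
\end{example}

\begin{example}[Three priors]\label{ex:three}
Six agents catch a glimpse of a die, and each rules out three of the six numbers. Their credences are as follows.
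\[
\begin{array}{c|cc|cc|cc}
\text{roll} & 1&2&3&4&5&6\\ \hline
P_1 & 2/4 & & 1/4 & 1/4 & & \\
P_2 & & 3/5 & 1/5 & 1/5 & & \\ \hline
P_3 & & & 2/4 & & 1/4 & 1/4\\
P_4 & & & & 3/5 & 1/5 & 1/5\\ \hline
P_5 & 1/4 & 1/4 & & & 2/4 & \\
P_6 & 1/5 & 1/5 & & & & 3/5
\end{array}
\]
A fair die shows that they are $1/2$-reliable. Arrange both the agents and the outcomes in blocks $K_1=\{1,2\}$, $K_2=\{3,4\}$, $K_3=\{5,6\}$, indexed modulo $3$. Two agents in the same block are uniform on their common outcomes, and two agents in different blocks share exactly one outcome. So the agents are pairwise compatible.

Two kinds of triples have no ur-prior.
\begin{enumerate}
\item Agents $i\in K_1$, $j\in K_2$ and $k\in K_3$ would force $P(i)>P(j)>P(k)>P(i)$.
\item The two agents in $K_a$ force the two outcomes in $K_a$ to have probabilities in the ratio $2:3$. Either agent in $K_{a-1}$ forces the ratio $1:1$.
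\end{enumerate}
Suppose that the agents split into two groups with ur-priors. By (1), each group misses a whole block, so each group contains a whole block. By cyclic symmetry we may assume that one group contains $K_1$ and the other contains $K_2$. By (2), the first group misses $K_3$. The second then contains $K_2\cup K_3$, contrary to (2). So the prior number is at least $3$.
\end{example}

\begin{example}[Many priors]\label{ex:many}
Let $k\ge1$ and $m\ge2k$. For each $k$-element subset $U$ of $[m]=\{1,\dots,m\}$, take $2m$ agents with label $U$, and write $U_i$ for the label of agent $i$. Call $i$ and $j$ \emph{opposed} if $U_i\cap U_j=\varnothing$. The outcomes are the elements of $[m]$, together with one outcome $\omega_{ij}=\omega_{ji}$ for each opposed pair. Choose distinct primes $w_{ij}$, one for each \emph{ordered} opposed pair. Let the measure $M_i$ give mass $1$ to each element of $U_i$, and mass $w_{ij}$ to $\omega_{ij}$ for each $j$ opposed to $i$. Let $A_i$ be its support and $P_i$ its normalization.

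For $i\ne j$, the set $A_{ij}$ is either $\{\omega_{ij}\}$ or the nonempty set $U_i\cap U_j$, so the agents are pairwise compatible. The uniform measure on $[m]$ shows that they are $(k/m)$-reliable.

Suppose that three distinct agents have an ur-prior $P$. For each of them, $P=c_iM_i$ on $A_i$ for some $c_i>0$. The ratio $c_j/c_i$ is $w_{ij}/w_{ji}$ if $i$ and $j$ are opposed, and $1$ otherwise. These ratios multiply to $1$ around the triangle, so by unique factorization no two of the three are opposed.

We claim that the prior number is at least $m-2k+2$. Suppose that $N\le m-2k+1$ groups suffice. The groups of size at most two contain at most $2N<2m$ agents in total, so every label occurs in some group of size at least three. Color each label by such a group. Disjoint labels then receive different colors. This contradicts Lov\'asz's theorem \cite{Lovasz} that such a coloring of the $k$-subsets of $[m]$ requires $m-2k+2$ colors.
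\end{example}

\section{Introduction to cocycles and random faces}\label{sec:cocycles}

We allow cocycles with values in any group, so that one argument covers both ur-priors and fundamental groups.

\begin{definition}[Cocycles and balanced sets]
Let $\X$ be a simplicial complex on $I$ and let $G$ be a group. A \emph{cocycle} assigns an element $g(i,j)\in G$ to each ordered pair with $\{i,j\}\in\X$, in such a way that
\begin{equation}\label{eq:cocycle}
g(i,j)\,g(j,k)=g(i,k)
\end{equation}
whenever $\{i,j,k\}\in\X$. Repeated indices are allowed, so $g(i,i)=1$ and $g(j,i)=g(i,j)^{-1}$. A set $J\subseteq I$ is \emph{balanced} if there is a function $f\colon J\to G$ with $g(i,j)=f(i)^{-1}f(j)$ for every edge $\{i,j\}\subseteq J$.
\end{definition}

Subsets of balanced sets are balanced. If every pair in $J$ is an edge, then $J$ is balanced exactly when \eqref{eq:cocycle} holds for all $i,j,k\in J$: one can take $f(i)=g(j_0,i)$ for a fixed $j_0\in J$. In particular, every face is balanced.

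\emph{Switching} by a function $s\colon I\to G$ replaces $g(i,j)$ by $s(i)g(i,j)s(j)^{-1}$. The result is a cocycle with the same balanced sets. If $x$ is adjacent to all other vertices, then switching by $s(i)=g(x,i)$ makes $g(x,i)=1$ for all $i$.

The link with ur-priors is \cite[Theorem 4.1]{BMTT}, applied to a group of agents. We recall the short proof.

\begin{lemma}\label{lem:dictionary}
For pairwise compatible agents, $g(i,j)=P_i(A_{ij})/P_j(A_{ij})$ is a cocycle on the overlap complex with values in the multiplicative group $\mathbb{R}_{>0}$. A nonempty group of agents has an ur-prior if and only if it is balanced.
\end{lemma}

\begin{proof}
By Remark \ref{rem:pairwise}, $P_i=g(i,j)P_j$ on $A_{ij}$ if $\{i,j\}$ is an edge, and both measures vanish on $A_{ij}$ otherwise. Evaluating on a triple intersection gives \eqref{eq:cocycle}. If $P$ is an ur-prior for $J$, then $f(i)=P(A_i)$ shows that $J$ is balanced. Conversely, if $f$ shows that $J$ is balanced, then the measures $f(i)P_i$ for $i\in J$ agree on the pairwise intersections of the sets $A_i$. They glue to a finite measure on $\bigcup_{i\in J}A_i$, whose normalization is an ur-prior.
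\end{proof}

Reliability can also be read from the overlap complex. For any complex $\X$ on $I$, put
\[
\rho(\X)=\max_S\ \min_{i\in I}\ \Pr(i\in S),
\]
where $S$ ranges over random faces of $\X$. By the minimax theorem,
\begin{equation}\label{eq:minimax}
\rho(\X)=\min_w\ \max_{J\in\X}\ w(J),
\end{equation}
where $w$ ranges over probability distributions on $I$.

\begin{lemma}\label{lem:reliable}
Pairwise compatible agents with overlap complex $\X$ are $p$-reliable if and only if $\rho(\X)\ge p$.
\end{lemma}

\begin{proof}
Partition $A$ into the cells $C_J=\{a: a\in A_i \text{ exactly when } i\in J\}$, for $J\subseteq I$. We have $P_i(C_J)=0$ for $i\notin J$. By Remark \ref{rem:pairwise}, the numbers $P_j(C_J)$ for $j\in J$ are all zero or all positive. Let $E_i$ be $A_i$ with the cells of the first kind removed. Then $P_i(E_i)=1$, and
\begin{equation}\label{eq:randomface}
S(a)=\{i\in I: a\in E_i\}
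\end{equation}
is a face for every $a\in A$. If $a$ is drawn from a measure $\mu$ witnessing $p$-reliability, then $\Pr(i\in S)=\mu(E_i)\ge p$.

Conversely, let $S$ be a random face containing each vertex with probability at least $p$. For a nonempty face $J$, the measure $Q_J=P_j|_{A_J}$ does not depend on $j\in J$. Let $Q_\varnothing$ be any probability measure on $A$, and put $\mu=\sum_J\Pr(S=J)\,Q_J$. If $P_i(E)=1$, then $Q_J(E)=1$ for every face $J$ containing $i$, so $\mu(E)\ge p$.
\end{proof}

Lastly, we recall the edge-path presentation of the fundamental group \cite[Chapter 3]{Spanier}. Suppose that every pair of vertices of $\X$ is an edge, fix a vertex $x$, and let $g(i,j)\in\pi_1(\X,x)$ be the class of the loop $x\to i\to j\to x$. These elements generate $\pi_1(\X,x)$. The equations $g(x,i)=1$, together with \eqref{eq:cocycle} for $\{i,j,k\}\in\X$, are a complete set of relations. We call $g$ the \emph{universal cocycle} based at $x$.

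\section{Reliability and ur-priors}\label{sec:main}

We first prove a partition theorem for cocycles, Theorem \ref{thm:partition}, and deduce the main theorem from it. We then turn to the fundamental group.

The starting point is that the two agents who are least often right together can serve as references for everyone else.

\begin{lemma}\label{lem:poles}
Suppose that $\rho(\X)>1/2$ and $|I|\ge2$. There are distinct vertices $x,y$ such that, for all $i,j\in I$, at least one of $\{x,i,j\}$ and $\{y,i,j\}$ is a face. In particular, every pair of vertices is an edge.
\end{lemma}

\begin{proof}
Let $S$ be a random face containing each vertex with probability greater than $1/2$. Choose distinct $x,y$ to minimize $\Pr(x,y\in S)$. For all $i,j\in I$,
\begin{align*}
\Pr(x\notin S\text{ and }y\notin S)
&=1-\Pr(x\in S)-\Pr(y\in S)+\Pr(x,y\in S)\\
&<\Pr(x,y\in S)\le\Pr(i,j\in S).
\end{align*}
So with positive probability, $S$ contains $i$, $j$ and at least one of $x$ and $y$.
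\end{proof}

Keep the hypotheses of Lemma \ref{lem:poles}, and let $g$ be a cocycle on $\X$. Switch so that $g(x,i)=1$ for all $i$, and define
\[
h(i)=g(y,i).
\]
Then $h(x)=h(y)=1$. Applying \eqref{eq:cocycle} to the face provided by the lemma, we find that for all $i,j\in I$,
\begin{equation}\label{eq:dichotomy}
g(i,j)=1\qquad\text{or}\qquad g(i,j)=h(i)^{-1}h(j).
\end{equation}
If $h(i)=h(j)$, both equations hold, and we leave the pair $ij$ uncolored. Otherwise exactly one holds. We color $ij$ \emph{red} if it is the first and \emph{blue} if it is the second. The color does not depend on the order of $i$ and $j$. No pair containing $x$ is blue, and no pair containing $y$ is red.

\begin{lemma}\label{lem:colors}
This coloring has the following properties.
\begin{enumerate}
\item A set containing no blue pair is balanced, and so is a set containing no red pair.
\item If $ij$ is red and $jk$ is blue, then $\{i,j,k\}$ is not balanced.
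\item If $ij$ is red, $kl$ is blue, $h(i)=h(k)$ and $h(j)=h(l)$, then $\{i,j,k,l\}$ is not balanced.
\end{enumerate}
\end{lemma}

\begin{proof}
For (1), take $f=1$ and $f=h$, respectively. In (2), we have $g(i,j)g(j,k)=h(j)^{-1}h(k)$. This differs from $1$ because $h(j)\ne h(k)$, and from $h(i)^{-1}h(k)$ because $h(i)\ne h(j)$. By \eqref{eq:dichotomy} it differs from $g(i,k)$. In (3), we have $g(k,i)g(i,j)g(j,l)=1\ne g(k,l)$.
\end{proof}

An \emph{alternating closed walk} is a cyclic sequence of vertices $u_1,\dots,u_{2\ell}$, not necessarily distinct, whose consecutive pairs are alternately red and blue. We rule these out by using the hypothesis $\rho(\X)>1/2$ a second time.

\begin{lemma}\label{lem:walks}
The coloring has no alternating closed walk.
\end{lemma}

\begin{proof}
Suppose that $u_1,\dots,u_{2\ell}$ is a shortest one, with indices modulo $2\ell$. A pair has at most one color, so $\ell\ge2$.

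Let $d$ be odd with $3\le d\le2\ell-3$. The positions $s$ and $s+d$ cut the walk into two arcs of odd length. One arc begins and ends with red, and the other begins and ends with blue. If the pair $u_su_{s+d}$ had a color, it would close one of these arcs into a shorter alternating closed walk. Therefore
\begin{equation}\label{eq:chord}
h(u_s)=h(u_{s+d}).
\end{equation}
If $\ell\ge4$, we may use both $d=3$ and $d=5$ to get $h(u_1)=h(u_4)=h(u_7)=h(u_2)$. This is impossible, because $u_1u_2$ is colored. So $\ell$ is $2$ or $3$.

We claim that a balanced set $J$ contains $u_s$ for at most $\ell$ of the $2\ell$ positions $s$. By Lemma \ref{lem:colors}(2), it cannot occupy three consecutive positions, which settles the case $\ell=2$. When $\ell=3$, any four positions with no three consecutive have the form $s,s+1,s+3,s+4$. The pairs $u_su_{s+1}$ and $u_{s+3}u_{s+4}$ have opposite colors. By \eqref{eq:chord} and Lemma \ref{lem:colors}(3), they cannot both lie in $J$. This proves the claim.

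Since faces are balanced, every random face $S$ satisfies $\sum_{s=1}^{2\ell}\Pr(u_s\in S)\le\ell$. This contradicts $\rho(\X)>1/2$.
\end{proof}

Given an ordering $v_1,\dots,v_n$ of $I$ and a partition $I=R\sqcup B$, in which a part may be empty, put
\begin{equation}\label{eq:schools}
R_t=\{v_s\in R: s<t\}\cup\{v_t\},\qquad B_t=\{v_s\in B: s<t\}\cup\{v_t\}.
\end{equation}

\begin{theorem}\label{thm:partition}
Let $g$ be a cocycle, with values in any group, on a complex $\X$ with finite vertex set $I$.
\begin{enumerate}
\item If $\rho(\X)>1/2$, there are an ordering of $I$ and a partition $I=R\sqcup B$ for which all of the sets $R_t$ and $B_t$ are balanced. In particular, $R$ and $B$ are balanced.
\item If $\rho(\X)\ge1/2$, then $I$ can be partitioned into at most three balanced sets.
\end{enumerate}
\end{theorem}

\begin{proof}
For (1), we may assume that $|I|\ge2$ and use the coloring above. Every nonempty $W\subseteq I$ has a vertex that lies in no blue pair within $W$, or a vertex that lies in no red pair within $W$. Otherwise we could walk in $W$ forever along pairs of alternating colors. We would eventually leave some vertex twice by the same color, contrary to Lemma \ref{lem:walks}.

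Starting from $W=I$, remove such vertices one at a time, and call them $v_1,\dots,v_n$. Put $v_s$ in $R$ if it forms no blue pair with a later vertex. Otherwise it forms no red pair with a later vertex, and we put it in $B$. The earlier member of any pair in $R_t$ belongs to $R$, so $R_t$ contains no blue pair. Likewise $B_t$ contains no red pair. Both are balanced by Lemma \ref{lem:colors}(1). If $R$ is nonempty and $v_t$ is its last member, then $R=R_t$, and similarly for $B$.

For (2), let $S$ be a random face containing each vertex with probability at least $1/2$. Choose a face $F$ with $\varepsilon=\Pr(S=F)>0$. The set $F$ is balanced, so we may assume that $F\ne I$, and then $\varepsilon\le1/2$. For every $i\notin F$,
\[
\Pr(i\in S\mid S\ne F)=\frac{\Pr(i\in S)}{1-\varepsilon}>\frac12.
\]
Conditioned on $S\ne F$, the set $S\setminus F$ is a random face of the subcomplex induced on $I\setminus F$. So part (1) applies to that subcomplex and divides $I\setminus F$ into two balanced sets.
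\end{proof}

We can now prove Theorem \ref{thm:intro} in a more precise form.

\begin{theorem}\label{thm:main}
Consider finite collections of pairwise compatible, $p$-reliable agents, where $0<p\le1$.
\begin{enumerate}
\item If $p>2/3$, the prior number is $1$.
\item If $1/2<p\le2/3$, the largest possible prior number is $2$.
\item If $p=1/2$, the largest possible prior number is $3$.
\item If $p<1/2$ is fixed, the largest possible prior number of $n$ agents lies between $(1-2p-o(1))\log_2n$ and $1+p^{-1}\ln n$.
\end{enumerate}
Moreover, $N(p)$ is unchanged if we allow only finite spaces $A$ in which each agent gives positive credence to at least $p|A|$ outcomes.
\end{theorem}

\begin{proof}
By Lemma \ref{lem:reliable}, there is a random face $S$ containing each agent with probability at least $p$. By Lemma \ref{lem:dictionary}, the prior number is the least number of balanced sets that cover $I$.

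If $p>2/3$, any three agents lie in $S$ together with positive probability. So \eqref{eq:cocycle} holds for all triples, and $I$ is balanced. The upper bounds in (2) and (3) are Theorem \ref{thm:partition}. They are attained by Example \ref{ex:two} with $r=1$ and by Example \ref{ex:three}.

For the upper bound in (4), take $t=\lfloor p^{-1}\ln n\rfloor+1$ independent copies of $S$. The expected number of agents that they all miss is at most $ne^{-pt}<1$, so some $t$ faces cover $I$. For the lower bound, let $m$ be the largest integer with $m2^{m+1}\le n$, and let $k=\lceil pm\rceil$. Then $m=(1-o(1))\log_2n$, and $m\ge2k$ for large $n$. Example \ref{ex:many} has $2m\binom mk\le n$ agents and prior number at least $m-2k+2\ge(1-2p)m$. Duplicating agents brings their number to exactly $n$.

Examples \ref{ex:two} and \ref{ex:three} already satisfy the restriction in the last assertion. For $p<1/2$, fix $p'$ with $p<p'<1/2$, and use Example \ref{ex:many} with $k=\lceil p'm\rceil$ and $m$ large. Split each outcome in $[m]$ into $L$ copies, dividing every agent's credence equally among them. This changes neither the overlap complex nor the cocycle. As $L\to\infty$, the fraction of outcomes that each agent retains tends to $k/m>p$.
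\end{proof}

The two-prior bound also shows that Example \ref{ex:many} is within one of the worst case for its parameters.

\begin{corollary}\label{cor:kneser}
Let $k\ge1$ and $m\ge2k$. Suppose that $A$ is finite, that the agents are pairwise compatible, and that each gives positive credence to at least $k$ of $m$ designated outcomes. Then the prior number is at most $m-2k+3$, and there are such collections with prior number at least $m-2k+2$.
\end{corollary}

\begin{proof}
Choose $m-2k+1$ of the designated outcomes. For each of them, the agents who give it positive credence form a face, and so have an ur-prior. Each remaining agent retains at least $k$ of the other $2k-1$ designated outcomes. These agents are $\frac{k}{2k-1}$-reliable, so two more priors suffice. The lower bound is Example \ref{ex:many}.
\end{proof}

Next we show that the ordering in Theorem \ref{thm:partition} exactly captures a majority property. Condition (2) below says that the agents can arrive one by one and join two schools in such a way that every newcomer could have joined either.

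\begin{corollary}\label{cor:majority}
Suppose that the agents are pairwise compatible and that every two of them overlap. The following are equivalent.
\begin{enumerate}
\item For every probability distribution $w$ on $I$, some group $J$ with $w(J)>1/2$ has an ur-prior.
\item There are an ordering of $I$ and a partition $I=R\sqcup B$ for which each of the groups $R_t$ and $B_t$ in \eqref{eq:schools} has an ur-prior.
\end{enumerate}
When they hold, the prior number is at most $2$. If (1) holds with $w(J)\ge1/2$ in place of $w(J)>1/2$, it is at most $3$.
\end{corollary}

\begin{proof}
Let $\mathcal{Y}$ be the complex whose faces are the balanced sets for the agents' cocycle $g$. Since $g$ is defined on all pairs, it is a cocycle on $\mathcal{Y}$, with the same balanced sets. By \eqref{eq:minimax}, condition (1) says that $\rho(\mathcal{Y})>1/2$, and its weak form says that $\rho(\mathcal{Y})\ge1/2$. Theorem \ref{thm:partition} applied to $\mathcal{Y}$ gives (1)$\Rightarrow$(2) and both bounds.

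Now assume (2). Choose $T\in\{1,\dots,n\}$ with $\Pr(T=t)$ proportional to $2^t$, and let $S$ be $R_T$ or $B_T$ according to a fair coin. For every $s$,
\[
\Pr(v_s\in S)=\Pr(T=s)+\tfrac12\Pr(T>s)=\tfrac12+\tfrac12\bigl(\Pr(T=s)-\Pr(T<s)\bigr)>\tfrac12 .
\]
Hence $\rho(\mathcal{Y})>1/2$.
\end{proof}

Applied to the universal cocycle, the same coloring determines the fundamental group.

\begin{theorem}\label{thm:free}
Let $\X$ be a finite simplicial complex with $\rho(\X)\ge p>1/2$, such as the overlap complex of pairwise compatible, $p$-reliable agents. Then $\X$ is connected and $\pi_1(\X)$ is free of rank
\[
r=\dim H^1(\X,\mathbb{R})\le\left\lfloor\frac{1-p}{2p-1}\right\rfloor .
\]
For every $p\in(1/2,1]$, equality holds for some such collection of agents. There are pairwise compatible, $1/2$-reliable agents with $\pi_1(\X)=\mathbb{Z}/2$.
\end{theorem}

\begin{proof}
We may assume that $|I|\ge2$. Take $x,y$ from Lemma \ref{lem:poles}, which also shows that $\X$ is connected. Let $g$ be the universal cocycle based at $x$, with values in $G=\pi_1(\X,x)$, and define $h$ and the coloring as before. Let $h_0=1,h_1,\dots,h_r$ be the distinct values of $h$. By \eqref{eq:dichotomy}, the elements $h_1,\dots,h_r$ generate $G$. We show that they do so freely.

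Let $\Phi$ be the free group on $t_1,\dots,t_r$, and put $t_0=1$. Define $\tilde h(i)=t_a$ when $h(i)=h_a$. Let $\tilde g(i,j)=\tilde h(i)^{-1}\tilde h(j)$ if $ij$ is blue, and $\tilde g(i,j)=1$ otherwise. By Lemma \ref{lem:colors}(2), a face $\{i,j,k\}$ does not contain pairs of both colors. If it has no blue pair, then $\tilde g=1$ on it. If it has no red pair, then $\tilde g(u,v)=\tilde h(u)^{-1}\tilde h(v)$ for all of its vertices $u,v$. In both cases $\tilde g$ satisfies \eqref{eq:cocycle} there. Also $\tilde g(x,i)=1$, since no pair containing $x$ is blue.

The edge-path presentation therefore gives a homomorphism $G\to\Phi$ sending $g(i,j)$ to $\tilde g(i,j)$. Since no pair containing $y$ is red, it sends $h(i)=g(y,i)$ to $\tilde h(i)$. So it sends each $h_a$ to $t_a$, and $G$ is free on $h_1,\dots,h_r$. It follows that $H^1(\X,\mathbb{R})=\operatorname{Hom}(G,\mathbb{R})$ has dimension $r$.

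To bound $r$, assume that $r\ge1$ and choose a set $Z=\{z_1,\dots,z_r\}$ with $h(z_a)=h_a$. Every pair in $Z$ is colored, every pair $xz_a$ is red, and every pair $yz_a$ is blue. Let $\alpha$ be the largest size of a subset of $Z$ whose pairs are all red, and define $\beta$ in the same way for blue. A red subset and a blue subset share at most one vertex, so $\alpha+\beta\le r+1$.

Give weight $1$ to each vertex of $Z$, weight $r+1-\alpha$ to $x$, weight $\alpha$ to $y$, and weight $0$ to all other vertices. The total is $2r+1$. Lemma \ref{lem:colors}(2) bounds the weight of each face:
\begin{itemize}
\item A face containing $x$ but not $y$ has no blue pair in $Z$, so its weight is at most $(r+1-\alpha)+\alpha=r+1$.
\item A face containing $y$ but not $x$ has no red pair in $Z$, so its weight is at most $\alpha+\beta\le r+1$.
\item A face containing both misses $Z$, so its weight is $r+1$.
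\item A face containing neither has weight at most $r$.
\end{itemize}
By \eqref{eq:minimax}, $p\le(r+1)/(2r+1)$, which is equivalent to $r\le(1-p)/(2p-1)$.

Example \ref{ex:two} attains the bound when it is positive, and a single agent attains it when it is zero. Finally, the six-vertex triangulation of the real projective plane has ten triangles, five through each vertex. Take the triangles as outcomes and the vertices as agents, and give each agent uniform credences on the triangles through her vertex. These agents are pairwise compatible and $1/2$-reliable, and their overlap complex is the given triangulation.
\end{proof}

\begin{corollary}
Let $K$ be a simplicial complex with $m$ vertices in which every facet has at least $k>m/2$ vertices. Then $\pi_1(K)$ is free of rank at most $(m-k)/(2k-m)$.
\end{corollary}

\begin{proof}
Let $\X$ be the nerve of the cover of $K$ by its facets. Nonempty intersections of facets are simplices, so $\X$ is homotopy equivalent to $K$ by the nerve theorem \cite[Theorem 10.6]{Bjorner}. The facets through a uniformly random vertex of $K$ form a random face of $\X$, which shows that $\rho(\X)\ge k/m$. Now apply Theorem \ref{thm:free}.
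\end{proof}

We end by locating the cause of unboundedness below $1/2$. In Example \ref{ex:many}, opposed agents are never right together under the reference measure. Pairs who are rarely right together turn out to be unavoidable when the prior number is large.

\begin{proposition}\label{prop:pairs}
Let $0<q\le1$ and $t=\lfloor1/q\rfloor$. Suppose that the agents are pairwise compatible, and that some probability measure $\mu$ satisfies $\mu(E\cap E')\ge q$ whenever $P_i(E)=P_j(E')=1$ for some $i,j\in I$. Then the prior number is at most $t^{2t}$.
\end{proposition}

\begin{proof}
The random face \eqref{eq:randomface} satisfies $\Pr(i,j\in S)\ge q$ for all $i,j$, so every pair is an edge of $\X$. Fix an agent $x$, and switch the agents' cocycle so that $g(x,i)=1$ for all $i$. Let $\Gamma$ be the graph on $I$ in which $i$ and $j$ are adjacent when $g(i,j)\ne1$. Its independent sets are balanced, so it suffices to bound its chromatic number.

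If $ij$ is an edge of $\Gamma$, then $\{x,i,j\}$ is not balanced. Hence the events $\{x,i\}\subseteq S$ are disjoint as $i$ ranges over a clique, and cliques have at most $t$ vertices. A triple spanning exactly one edge of $\Gamma$ is not balanced either. Hence the events $\{i,j\}\subseteq S$ are disjoint as $ij$ ranges over an induced matching, and induced matchings have at most $t$ edges. By a theorem of Wagon \cite{Wagon}, a graph with clique number $\omega$ and no induced matching of $t+1$ edges has chromatic number at most $\omega^{2t}$.
\end{proof}

\section{Directions for future work}\label{sec:future}

Reliability is judged from outside, by a measure that need not belong to any agent. One could instead let the agents judge each other, and assume that $P_i(A_j)\ge c$ for all $i$ and $j$. If $c>1/2$, every three agents overlap, so pairwise compatible agents have a single ur-prior. What is the infimum of the values of $c$ for which the prior number stays bounded? In the same spirit, we do not know whether the bound in Proposition \ref{prop:pairs} can be made polynomial in $1/q$.

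There is also a purely topological question. Theorem \ref{thm:free} and Example \ref{ex:two} determine the fundamental groups of the complexes with $\rho(\X)\ge p$ for every $p>1/2$, and torsion appears at $p=1/2$. Which groups occur at $1/2$, and how far must reliability fall before every finitely presented group occurs?

\end{document}
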